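# The cost of an exact ℓ₁ fuzzy c-means iteration in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of passing from one set of cluster centers to the next in ℓ₁ fuzzy c-means is determined, up to logarithmic factors, for fixed dimension $p$ and fixed fuzzifier $m>1$. The model is exact real arithmetic with comparisons and the powers that occur in the algorithm. For $n$ data points with presorted coordinates and $2\le c\le n/2$ clusters, the method of Miyamoto and Agusta takes $O(nc)$ operations. If $1/(m-1)$ is an integer, as it is for $m=2$, the same centers can be obtained in $O(n\log^{p+3}c)$ operations. For every other $m$, $\Omega(nc)$ operations are necessary in the worst case, even on the line and even to decide whether the centers move. The lower bound uses no unproved hypothesis. For irrational $m$ it remains valid when arithmetic is free and exponentials and logarithms are admitted.

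## 1 Introduction

Fuzzy c-means (Bezdek, 1981) alternates between grades of membership and cluster centers. In the ℓ₁ space every coordinate of a center is a weighted median, and Miyamoto and Agusta (1995) find all of them exactly in $O(npc)$ operations after one preliminary sorting. They call their search optimal because each grade has to be examined.

That argument is correct for arbitrary grades. During the iteration, however, the $nc$ grades are functions of only $(n+c)p$ numbers, the data and the preceding centers. The argument therefore leaves open whether the next centers can be found without forming the grades.

The later methods known to us either visit every pair of a point and a center or change the result. Kolen and Hutcheson (2002) avoid storing the grades in the Euclidean case, at cost $O(npc)$. The weighted median method of Asamov and Ben-Israel (2015) also visits every pair. Sampling (Havens et al., 2012) and mini-batches (Tiwari and Rathore, 2026) alter the iterates.

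This paper shows that, in fixed dimension and exact real arithmetic, the answer depends on whether $1/(m-1)$ is an integer. For $m=2,\frac32,\frac43,\dots$ the factor $c$ can be replaced by a power of $\log c$. For all other $m$ the order $nc$ cannot be improved when $c\le n/2$. If $c$ is proportional to $n$, this lower bound is quadratic in the combined size of input and output.

The algorithm joins a simultaneous search for all medians with two known tools: multidimensional divide-and-conquer (Bentley, 1980; Monier, 1980) and fast summation of fractions (Gerasoulis, 1988). Choromanski et al. (2024) use a similar summation for distances in trees.

The closest precedents for the lower bound are Shamos and Yuval (1976), who derive a quadratic bound for the mean distance of points in the plane from the branching of square roots, and Pippenger (1981). They study the evaluation of functions. Here the output is a choice among data coordinates, so a program need not evaluate any grade or any sum of grades. We therefore study the surface on which the choice changes, as is customary for computation trees (Ben-Or, 1983; Bürgisser, Clausen and Shokrollahi, 1997). The main work is to show that this surface retains almost all the branching of the grades. For irrational $m$ we use a theorem of Ax (1971).

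## 2 Cluster centers without the matrix of grades

Let $x_1,\dots,x_n\in\mathbf R^p$ be the data and $v_1,\dots,v_c$ the present centers, where $2\le c\le n$. Put

$$d_{ik}=\|x_k-v_i\|_1,\qquad q=\frac1{m-1},\qquad\text{so that}\quad qm=q+1 .$$

If $x_k$ is not a center, its grades are given by Bezdek's formula:

$$u_{ik}=\frac{d_{ik}^{-q}}{C_k},\qquad C_k=\sum_{l=1}^c d_{lk}^{-q},\qquad\text{hence}\quad u_{ik}^m=C_k^{-m}d_{ik}^{-(q+1)}. \tag{1}$$

(Formula (5) of Miyamoto and Agusta prints the exponent outside the sum. The minimizer of their objective function is (1).) A point that coincides with a center has grade one for the first such center and zero for the others.

The new coordinate $v_{ij}$ minimizes $\sum_k u_{ik}^m|x_{kj}-w|$ over $w$. We call $u_{ik}^m$ the *weight* of $x_k$ for cluster $i$. A cluster of total weight zero keeps its center. Otherwise the minimizers form an interval whose ends are data coordinates. The old coordinate is kept if it lies in this interval, and an end is taken if it does not. For centers made of data coordinates, this agrees with algorithm CC of Miyamoto and Agusta.

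The passage from the old centers to the new ones is an *iteration*. Centers that it leaves unchanged are *stationary*. The sorted order of each coordinate is supplied with the data.

An *operation* is an addition, subtraction, multiplication or division of real numbers, a sign test, or a power $y\mapsto y^\alpha$ with $y>0$. The exponent belongs to a fixed finite set $E$ of positive numbers, and $E=\{m,q\}$ unless stated otherwise. Arbitrary real constants may be used. Rounding to an integer is not an operation. In upper bounds we also count the handling of indices.

Let

$$\gamma=\lceil\log_2c\rceil,\qquad \Gamma=\sum_{j=0}^{p}\binom{\gamma}{j}.$$

**Theorem 1.** If $q$ is an integer, an iteration can be performed exactly in
$$O\big(np\,\gamma\,\Gamma\,(p+\gamma^2)\big)$$
operations, with a constant depending only on $q$. This is $O(n\log^{p+3}c)$ for fixed $p$, and $nc^{o(1)}$ when $p=o(\log c)$.

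Two lemmas are needed. In both, $A$ is a set of data points none of which is a center, $B$ is a nonempty set of centers, and $\nu$ is one of the integers $q$, $q+1$. For given real coefficients we want the sums

$$\sum_{i\in B}\alpha_i d_{ik}^{-\nu}\quad(k\in A),\qquad\qquad \sum_{k\in A}\beta_k d_{ik}^{-\nu}\quad(i\in B). \tag{2}$$

Coordinate $j$ is *settled* for $(A,B)$ if a sign $\sigma_j$ is known such that $\sigma_j(x_{kj}-v_{ij})\ge0$ for all $k\in A$ and $i\in B$.

**Lemma 1.** If all coordinates are settled, the sums (2) take $O((|A|+|B|)(p+\gamma^2))$ operations.

Indeed, $d_{ik}=\xi_k-\eta_i>0$, where $\xi_k=\sum_j\sigma_jx_{kj}$ and $\eta_i=\sum_j\sigma_jv_{ij}$. Cut $A$ into $\lceil |A|/|B|\rceil$ groups of at most $|B|$ points. For a group $A'$ we need at most $|B|$ values of each of the rational functions

$$\sum_{i\in B}\frac{\alpha_i}{(w-\eta_i)^\nu},\qquad \sum_{k\in A'}\frac{\beta_k}{(\xi_k-w)^\nu}.$$

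Polynomials of degree $r$ can be multiplied in $O(r\log r)$ operations and evaluated at $r$ points in $O(r\log^2r)$ operations (Bürgisser, Clausen and Shokrollahi, 1997, Chapters 2 and 3). Add the fractions in a balanced binary tree, and evaluate the resulting numerator and denominator. This costs $O(|B|\gamma^2)$ per group, which proves the lemma.

**Lemma 2.** In general the sums (2) take $O((|A|+|B|)\,\Gamma\,(p+\gamma^2))$ operations.

We proceed recursively. If $|B|=1$ we sum directly, and if all coordinates are settled we use Lemma 1. Otherwise take an unsettled coordinate. By linear time selection, split $B$ at a median of that coordinate into halves $B_-$ and $B_+$. Split $A$ at the same value into $A_-$ and $A_+$. Treat the four resulting pairs and add their contributions. The coordinate is now settled for $(A_-,B_+)$ and $(A_+,B_-)$.

Each point or center enters one pair in which the coordinate is settled and one in which it is not. Let $f(p',\gamma')$ be the largest number of final calls containing a given element, when at most $p'$ coordinates are unsettled and $|B|\le2^{\gamma'}$. Then

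$$f(p',\gamma')\le f(p'-1,\gamma'-1)+f(p',\gamma'-1),\qquad f(0,\gamma')=f(p',0)=1 .$$

Hence $f(p,\gamma)\le\Gamma$, and each element takes part in fewer than $2\Gamma$ calls. A call costs $O(p+\gamma^2)$ per element, and the lemma follows.

(Proof of Theorem 1) Sort the centers lexicographically and find the points that coincide with centers by binary search. This takes $O(np\gamma)$ operations. For all other points compute $C_k$ by Lemma 2, and put $\beta_k=C_k^{-m}$.

For any set $A$ of data points write $W_i(A)=\sum_{k\in A}u_{ik}^m$. By (1), the numbers $W_i(A)$, $i\in B$, can be computed within the bound of Lemma 2, since a coinciding point merely adds one to at most one of them. In particular we obtain the total weights $W_i$. Clusters with $W_i=0$ are set aside.

For each coordinate $j$ run the following search. An *interval* is a consecutive part of the data sorted by that coordinate.

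```
Algorithm SM (simultaneous medians)
begin
  for each cluster i do begin I_i := all data; S_i := -W_i end;
  repeat γ times
    for each distinct interval I, |I| > 1, held at the start of the round do begin
      split I into its left half L and right half R;
      compute W_i(L) at once for all clusters i holding I;
      for each such i do
        if S_i + 2 W_i(L) >= 0 then I_i := L
        else begin S_i := S_i + 2 W_i(L); I_i := R end
    end;
  for each cluster i do begin
    scan I_i from the left, adding twice each weight to S_i, until S_i >= 0;
    output the j-th coordinate of the last point scanned
  end
end.
```

After every round, $S_i$ equals twice the weight preceding $I_i$ minus $W_i$, and $S_i<0\le S_i+2W_i(I_i)$. The scan therefore stops at the first point where the accumulated weight reaches $W_i/2$. Its coordinate is the smallest minimizer. The search in reversed order gives the largest.

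In one round the distinct intervals are disjoint, and each cluster holds only one of them. A round thus costs $O(n\Gamma(p+\gamma^2))$. After $\gamma$ rounds each interval has at most $\lceil n/c\rceil$ points, so the scans cost $O(np)$ together. Summing over rounds and coordinates gives the bound. The two special cases follow from $\Gamma\le(\gamma+1)^p$ and, for $p\le\gamma$, from $\Gamma\le(e\gamma/p)^p$. ∎

The iteration is repeated until the centers are stationary, which happens after finitely many steps by the termination proof of Miyamoto and Agusta. Any grade that is wanted can then be recovered from (1) in $O(p)$ operations.

## 3 A lower bound for the other values of m

For given $n,p,c,m$, a *program* is a computation tree. Each node either computes a value from inputs, constants and earlier values, or branches on the sign of a value. Every input must reach a leaf after finitely many legal operations. Sign tests are not counted in this section.

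**Theorem 2.** Suppose that $q$ is not an integer, $p\ge1$, $c\ge2$ and $n\ge c+4$. Consider a program that decides whether given centers are stationary. It need only be correct when the centers are distinct data points.

(a) Let $q=a/b$ in lowest terms. Let $E$ consist of rational numbers with numerators and denominators at most $\Delta$, where $\Delta\ge2$. Then on some input the number of operations is at least
$$\frac{(n-c-4)(c-1)\log b-\log a}{\log\Delta}.$$

(b) Let $q$ be irrational, and allow $\exp$, $\log$ and powers with arbitrary constant exponents. Then on some input these three kinds of operation are used at least
$$(n-c-4)c-1$$
times in total, however much arithmetic is done.

We first describe the inputs and then prove four lemmas. The inputs lie on a line, and any further coordinates are zero.

Let $N$ be the even one of $n-c-2$ and $n-c-3$. The variables are $t=(t_2,\dots,t_c)$, close to $t^\circ=(2,\dots,c)$, and $z>0$. The centers are $v_1=0$ and $v_i=t_i$ for $i\ge2$. The data are:

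- one point at each center, with a second point at $t_2$ if $N=n-c-3$;
- two points at $-z$;
- $N$ fixed points $x_1,\dots,x_N$, placed at $\pm(R+1),\dots,\pm(R+N/2)$ for a large $R>N$.

Note that $x_k\ne2x_l$ for all $k,l$. For $2\le i\le c$ and $1\le k\le N$ put

$$y_{ik}=\Big(\frac{x_k}{x_k-t_i}\Big)^q,\qquad D_k=1+\sum_{i=2}^cy_{ik},\qquad \varphi_k=D_k^{-m},\qquad h(t)=\sum_{k=1}^N\operatorname{sgn}(x_k)\,\varphi_k .$$

For cluster 1, the weight of $x_k$ is $\varphi_k$, and the weight of each point at $-z$ is

$$\psi(t,z)=\Big(1+\sum_{i=2}^c\Big(\frac z{z+t_i}\Big)^q\Big)^{-m}.$$

We have $\partial\psi/\partial z<0$, and $\psi$ falls from $1$ to $c^{-m}<1/2$ as $z$ runs through $(0,\infty)$. So $\psi(t^\circ,z^\circ)=1/2$ for some $z^\circ$. The weight of $-z^\circ$ for any other cluster is below $1/2$, since $m>1$.

As $R\to\infty$, all weights of the $x_k$ tend to $c^{-m}$, so their signed sum tends to zero for every cluster. Fix a sufficiently large $R$. By the implicit function theorem, the equation

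$$2\psi(t,z)=1+h(t) \tag{3}$$

has an analytic solution $z=\zeta(t)$ near $z^\circ$, defined on an open box $Q$ around $t^\circ$. Let $\Sigma$ be its graph.

Near $\Sigma$, for $i\ge2$, the weights for cluster $i$ on the two sides of $v_i$ differ by less than one, while the weight at $v_i$ is at least one. These centers do not move. For cluster 1 the weight at the center is one, and the left side exceeds the right side by $2\psi-h$. Thus, near $\Sigma$,

$$\text{the centers are stationary if } z>\zeta(t),\text{ and are not if } z<\zeta(t). \tag{4}$$

The order of the data is the same for all these inputs, so presorting gives no information.

**Lemma 3.** After $Q$ is replaced by a smaller open box, there are a path taken by some input and a ball containing $\Sigma$ with the following properties. The computations along the path are legal and analytic on the ball. One of the computed functions, $g(t,z)$, vanishes on $\Sigma$ but not on the whole ball.

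Take a point of $\Sigma$ and follow its path. The computations on this path are legal and analytic on a ball, with rational center and radius, that contains the point. Suppose that every tested function were either nonzero at the point or zero on the whole ball. Then all nearby inputs would reach the same leaf, contrary to (4). Hence some tested function vanishes at the point without vanishing on the ball. It is a computed value, since the nonconstant inputs are nonzero.

There are countably many choices of path, ball and test. For one of them, $g(t,\zeta(t))=0$ on a set of positive measure. By analyticity this holds on an open box, as required.

The next lemma treats rational $q=a/b$. Here $m=(a+b)/a$, so that

$$y_{ik}^{\,b}=\Big(\frac{x_k}{x_k-t_i}\Big)^a,\qquad \varphi_k^{\,a}=D_k^{-(a+b)}. \tag{5}$$

**Lemma 4.** Let $q=a/b$ in lowest terms with $b\ge2$. Let $K_0\subset\mathbf C$ be an algebraically closed field containing the $x_k$. Let $t\in Q$ have coordinates algebraically independent over $K_0$, and put $F=K_0(t)$. Then the number $h=h(t)$ has degree at least $b^{N(c-1)}$ over $F$.

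The polynomials $x_k-t_i$ are distinct primes, and $\gcd(a,b)=1$. The elements $y_{ik}^b$ therefore generate a subgroup of order $b^{N(c-1)}$ in $F^*/(F^*)^b$. By Kummer theory, the $y_{ik}$ generate an extension of $F$ of that degree. It remains to show that they lie in $F(h)$. Let $\sigma$ be an automorphism of the algebraic closure $\overline F$ that fixes $F$ and $h$. We prove that it fixes each $y_{ik}$.

Fix $i$ and $k$, and put $s=t_i-x_k$. Embed $\overline F$ in the field of Puiseux series in $s$ over the algebraic closure of $K_0(t_j:j\ne i)$. Call a series *regular* if all its exponents are nonnegative integers. Every root of a regular series with nonzero constant term is regular, and so is its reciprocal.

Let $l\ne k$. By (5), all $y_{jl}$ and $\sigma y_{jl}$ are regular. The constant term of $D_l$, and likewise that of $\sigma D_l$, has the form

$$1+\kappa+\sum_{j\ne i}\rho_j,\qquad \kappa^b=\Big(\frac{x_l}{x_l-x_k}\Big)^a,\quad \rho_j^b=\Big(\frac{x_l}{x_l-t_j}\Big)^a .$$

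This is nonzero. For $c\ge3$ the reason is that $\kappa\in K_0$, while the $\rho_j$ are algebraically independent over $K_0$. For $c=2$ the sum is empty, and $|\kappa|\ne1$ because $x_k\ne0,2x_l$. By (5), $\varphi_l$ and $\sigma\varphi_l$ are regular. Since $\sigma h=h$, the difference $\varphi_k-\sigma\varphi_k$ is regular too.

The leading term of $D_k$ is that of $y_{ik}$, which has exponent $-q$. The same holds after applying $\sigma$. Both $\varphi_k$ and $\sigma\varphi_k$ thus begin with the exponent $qm=q+1$. As this is not an integer, their leading coefficients must agree.

Write $\sigma y_{ik}=\omega y_{ik}$, where $\omega^b=1$. Comparing leading coefficients in the second equation of (5) gives $\omega^{a+b}=1$. Hence $\omega=1$, and the lemma is proved.

For irrational $q$ we use transcendence degree in place of degree. We work in the field of fractions of the complex-valued analytic functions on $Q$. Put

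$$L_{ik}=\log\frac{x_k}{x_k-t_i}\quad(i\ge2),\qquad y_{1k}=1,\qquad G_{ik}=y_{ik}D_k^{-m-1}\quad(i\ge1).$$

**Lemma 5.** Let $q$ be irrational. The functions $1$, $L_{ik}$, $\log D_k$ are linearly independent over $\mathbf C$. So are the $Nc$ functions $G_{ik}$.

Fix $i\ge2$ and $k$. Give the other variables real values such that $B_l=D_l-y_{il}$ differs from $|x_l/(x_l-x_k)|^q$ for every $l\ne k$. Almost all values will do when $c\ge3$, and the condition is automatic when $c=2$.

Continue the functions in $t_i$ through the upper half-plane, avoiding the isolated zeros of the $D_l$, into a small half-disc centered at $x_k$. Linear relations are preserved. By the choice just made, all the functions with data index $l\ne k$ extend holomorphically across $x_k$. The $L_{jk}$ with $j\ne i$ are constant. As $s=t_i-x_k\to0$,

$$L_{ik}=-\log s+\text{const},\qquad \log D_k=-q\log s+\text{const}+\kappa s^q(1+o(1)),$$

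$$G_{ik}\sim\kappa_is^{q+1},\qquad G_{jk}\sim\kappa_js^{2q+1}\quad(j\ne i).$$

The constants $\kappa_j$ are nonzero, and so is $\kappa$, because $B_k\ge1$. We use the fact that a function holomorphic at $0$ cannot be asymptotic to a nonzero multiple of a nonintegral power of $s$.

In a relation among the first family, the terms in $\log s$ must cancel, since everything else is bounded. The term $s^q$ then forces the coefficient of $\log D_k$ to vanish, and with it the coefficient of $L_{ik}$. This holds for all $i\ge2$ and $k$, so the relation is trivial.

In a relation among the second family, the term $s^{q+1}$ forces the coefficient of $G_{ik}$ to vanish for all $i\ge2$ and $k$. The term $s^{2q+1}$ then does the same for $G_{1k}$. This proves the lemma.

**Lemma 6.** Let $q$ be irrational. Then $h$ and its partial derivatives of all orders generate a field of transcendence degree $Nc$ over $\mathbf C(t)$.

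The theorem of Ax (1971) states that if analytic functions $f_1,\dots,f_r$ are linearly independent over $\mathbf Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbf C}\mathbf C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ \ge\ r+\operatorname{rank}\,(\partial f_l/\partial t_j).$$

Apply it to the $2Nc$ functions $L_{ik}$, $qL_{ik}$, $\log D_k$, $-m\log D_k$. The hypothesis follows from Lemma 5 and the irrationality of $q$ and $m$. The rank is $c-1$. The field on the left is generated by the $2Nc+c-1$ functions $t_i$, $L_{ik}$, $\log D_k$, $y_{ik}$, $\varphi_k$, where $i\ge2$. These are therefore algebraically independent. In particular, $\mathcal F=\mathbf C(t)(y,\varphi)$ is a field of rational functions in $Nc$ variables over $\mathbf C(t)$.

A basis for its derivations over $\mathbf C(t)$ is

$$\delta_{1k}=\varphi_k\frac{\partial}{\partial\varphi_k},\qquad \delta_{ik}=y_{ik}\frac{\partial}{\partial y_{ik}}-\frac{m\,y_{ik}\varphi_k}{D_k}\frac{\partial}{\partial\varphi_k}\quad(i\ge2).$$

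These commute with one another, as one checks on the generators. Differentiation of functions with respect to $t_i$ acts on $\mathcal F$ as

$$\partial_i=\partial_i^0+\sum_k\frac{q}{x_k-t_i}\,\delta_{ik},$$

where $\partial_i^0$ treats $y$ and $\varphi$ as constants. So all derivatives of $h$ lie in $\mathcal F$, and every $\delta_{jk}$ commutes with every $\partial_i$.

Suppose that the transcendence degree were less than $Nc$. Then a nonzero derivation $\sum\lambda_{ik}\delta_{ik}$, with $\lambda_{ik}\in\mathcal F$, would annihilate $h$ and all its derivatives. This means that

$$\sum_{i,k}\lambda_{ik}\,\partial^\alpha(\delta_{ik}h)=0\quad\text{for every multi-index }\alpha .$$

Choose $t^*\in Q$ at which the $\lambda_{ik}$ are analytic and not all zero. The function $\sum\lambda_{ik}(t^*)\,\delta_{ik}h$ has zero Taylor series at $t^*$, so it vanishes identically. But

$$\delta_{ik}h=-m\operatorname{sgn}(x_k)\,G_{ik}\quad(i\ge2),\qquad \delta_{1k}h=\operatorname{sgn}(x_k)\sum_{i=1}^cG_{ik},$$

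and these functions are linearly independent by Lemma 5. The contradiction proves the lemma.

(Proof of Theorem 2) Take the path and the function $g$ of Lemma 3.

(a) Let the path compute $T$ values. Let $K_0\subset\mathbf C$ be a countable algebraically closed field containing its constants and the $x_k$. Choose $t\in Q$ whose coordinates are algebraically independent over $K_0$ and for which $g(t,\cdot)$ is not identically zero. Almost every $t$ qualifies. Put $F=K_0(t)$.

Regard $z$ and the $T$ values as complex unknowns. Each operation gives an equation over $F$ of degree at most $\Delta$, of one of the forms

$$w=w'\pm w'',\qquad w=w'w'',\qquad ww''=w',\qquad w^{b'}=(w')^{a'},$$

where $w$ is the new value and $a'/b'\in E$. Consider the solution obtained by carrying out the computations at $z=\zeta(t)$. There the Jacobian with respect to the $T$ values is triangular with nonzero diagonal. The nearby complex solutions thus form a curve parametrized by $z$. Adding the linear equation $g=0$ makes our solution isolated.

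By Bézout's inequality (Heintz, 1983), the number of isolated solutions of a polynomial system is at most the product of the degrees, here at most $\Delta^T$. The automorphisms of $\mathbf C$ over $F$ permute these solutions. Hence $\zeta(t)$ is algebraic over $F$, of degree at most $\Delta^T$.

By (3), $h(t)=2\psi(t,\zeta(t))-1$. This number lies in a field obtained from $F(\zeta(t))$ by adjoining $c-1$ roots of order $b$ and one of order $a$. Lemma 4 now gives

$$b^{N(c-1)}\le a\,b^{c-1}\Delta^T .$$

Since $N-1\ge n-c-4$, part (a) follows.

(b) Let $\theta_1,\dots,\theta_r$ be the results of the powers, exponentials and logarithms on the path. Let $\mathcal A$ be the ring of functions on the ball generated by the constants, $t$, $z$, the computed values, and the reciprocals of all divisors and of all arguments of powers and logarithms. By induction along the path, $\mathcal A$ is closed under partial differentiation. Substituting $z=\zeta(t)$ maps $\mathcal A$ into the field

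$$K=\mathbf C(t)\big(\zeta,\ \theta_1|_\Sigma,\dots,\theta_r|_\Sigma\big).$$

As $g$ is not identically zero, there is a least $j\ge1$ such that $\partial_z^jg$ does not vanish identically on $\Sigma$. Put $\tilde g=\partial_z^{j-1}g\in\mathcal A$. Differentiating $\tilde g(t,\zeta(t))=0$ gives

$$\partial_i\zeta=-\frac{(\partial_i\tilde g)|_\Sigma}{(\partial_z\tilde g)|_\Sigma}\in K .$$

By the chain rule, $K$ is closed under every $\partial_i$. It stays closed when we adjoin the $c-1$ functions $(\zeta/(\zeta+t_i))^q$ and then $\psi(t,\zeta)$.

The enlarged field has transcendence degree at most $r+1+c$ over $\mathbf C(t)$. By (3) it contains $h$, and therefore all derivatives of $h$. Lemma 6 yields $Nc\le r+1+c$, and part (b) follows. ∎

A program for one iteration decides stationarity with $pc$ further subtractions. Combining the two theorems with the algorithm of Miyamoto and Agusta, we obtain the following.

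**Corollary.** Fix $p\ge1$ and $m>1$, and let $E=\{m,q\}$. As $n\to\infty$, uniformly for $2\le c\le n/2$, the worst-case cost of an exact iteration is

$$O(n\log^{p+3}c)\ \text{ if }m\in\{2,\tfrac32,\tfrac43,\dots\},\qquad\qquad \Theta(nc)\ \text{ otherwise.}$$

The lower bound also applies to a program that returns only the final, stationary centers of the run from given initial centers. Miyamoto and Agusta show that a vector of centers, once left, never recurs. The final centers therefore equal the initial ones exactly when these are stationary.

The leading constant in Theorem 2(b) is sharp when $c=o(n)$, because $nc$ powers always suffice. For a point that is not a center, compute $Y_i=(d_{1k}/d_{ik})^q$ for $i\ge2$, put $Y_1=1$, and use
$$u_{ik}^m=Y_i\,\frac{d_{1k}}{d_{ik}}\Big(\sum_lY_l\Big)^{-m}.$$

## 4 Numerical examples

Both examples are hand calculations.

Example 1 shows the summation behind Theorem 1. Take $m=2$, the data $0,1,3,4,6$ on the line, and the centers $0$ and $1$. The points $3,4,6$ lie to the right of both centers. Their numbers $C_k$ are thus values of the single function $(2w-1)/(w^2-w)$, namely $5/6$, $7/12$ and $11/30$. Their total weight for the center at $w$ is

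$$\frac{36/25}{(3-w)^2}+\frac{144/49}{(4-w)^2}+\frac{900/121}{(6-w)^2}.$$

This is about $0.550$ at $w=0$ and $0.984$ at $w=1$. Both values are below the unit weight of the point at the center, so the centers are stationary. One rational function has served both clusters.

Example 2 shows the size of the lower bounds. Take $n=10{,}000$ and $c=100$. For $m=3$, an iteration can be carried out with arithmetic and square roots, so we may take $E=\{1/2\}$, $a=1$ and $b=\Delta=2$. Every exact test of stationarity then needs at least $979{,}704$ operations on some input. For irrational $m$, it needs at least $989{,}599$ powers, exponentials and logarithms, whereas $1{,}000{,}000$ powers suffice.

## 5 Conclusions

We have determined how far the exact ℓ₁ fuzzy c-means iteration can be accelerated in fixed dimension, in real arithmetic with the powers $m$ and $1/(m-1)$.

(i) If $1/(m-1)$ is an integer, the matrix of grades can be bypassed, and the cost is almost linear in $n$ for any $c\le n$.

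(ii) For every other $m$ and $c\le n/2$, the order $nc$ of Miyamoto and Agusta is optimal, even among programs that never form a grade.

These results count exact operations. We make no claim about the floating point stability or practical speed of the new algorithm. The hard inputs lie at or near a tie between two medians, so Theorem 2 does not exclude fast approximate methods.

Two questions remain. One is whether Theorem 2(a) survives when $\exp$ and $\log$ have unit cost, since the degree argument then fails. The other is the correct dependence on $p$ when the dimension is large compared with $\log c$.

## References

Asamov, T. and Ben-Israel, A., (2015) A probabilistic ℓ₁ method for clustering high dimensional data, arXiv:1504.01294.

Ax, J., (1971) On Schanuel's conjectures, Annals of Mathematics, 93, 252-268.

Ben-Or, M., (1983) Lower bounds for algebraic computation trees, Proc. 15th ACM Symposium on Theory of Computing, 80-86.

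Bentley, J. L., (1980) Multidimensional divide-and-conquer, Communications of the ACM, 23, 214-229.

Bezdek, J. C., (1981) Pattern Recognition with Fuzzy Objective Function Algorithms, New York, Plenum.

Bürgisser, P., Clausen, M., and Shokrollahi, M. A., (1997) Algebraic Complexity Theory, Berlin, Springer.

Choromanski, K., et al., (2024) Fast tree-field integrators: from low displacement rank to topological transformers, Advances in Neural Information Processing Systems, 37.

Gerasoulis, A., (1988) A fast algorithm for the multiplication of generalized Hilbert matrices with vectors, Mathematics of Computation, 50, 179-188.

Havens, T. C., Bezdek, J. C., Leckie, C., Hall, L. O., and Palaniswami, M., (2012) Fuzzy c-means algorithms for very large data, IEEE Transactions on Fuzzy Systems, 20, 1130-1146.

Heintz, J., (1983) Definability and fast quantifier elimination in algebraically closed fields, Theoretical Computer Science, 24, 239-277.

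Kolen, J. F. and Hutcheson, T., (2002) Reducing the time complexity of the fuzzy c-means algorithm, IEEE Transactions on Fuzzy Systems, 10, 263-267.

Miyamoto, S. and Agusta, Y., (1995) An efficient algorithm for ℓ₁ fuzzy c-means and its termination, Report ISE-TR-95-127, University of Tsukuba.

Monier, L., (1980) Combinatorial solutions of multidimensional divide-and-conquer recurrences, Journal of Algorithms, 1, 60-74.

Pippenger, N., (1981) Computational complexity of algebraic functions, Journal of Computer and System Sciences, 22, 454-470.

Shamos, M. I. and Yuval, G., (1976) Lower bounds from complex function theory, Proc. 17th IEEE Symposium on Foundations of Computer Science, 268-273.

Tiwari, P. and Rathore, P., (2026) Fuzzy e-means: fuzzy c-means on large data with moving-average mini-batch updates, arXiv:2611.29241.
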